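# The Exact Minimax Rate of Smooth, Strongly Convex Distributed Optimisation with Edge Constraints, Based on the Friedrichs Angle

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sherson, Heusdens and Kleijn bounded the geometric convergence of the primal-dual method of multipliers (PDMM) using a condition number $\kappa$ and a Friedrichs angle $\theta$. We determine how far any bound in these two parameters can be improved. For smooth, strongly convex problems with affine edge constraints on static, synchronous networks, the best worst-case convergence factor per communication round is exactly

$$r=\frac{1-t}{1+t},\qquad t^2=\frac{1-\cos\theta}{\kappa+\sqrt{\kappa^2-\sin^2\theta}}.$$

The lower bound uses rings whose length grows with the number of rounds. It holds for every distributed algorithm, including randomised algorithms with unlimited messages. The upper bound is attained by a new algorithm which, given the curvature bounds and $\theta$, needs one exact local minimisation and one PDMM-sized message per neighbour in each round. For consensus on hypercubes, no span-based algorithm can improve its exponent by more than a factor $1+1/(3(\kappa^2-1))$. Finally, no constant step size gives unaveraged PDMM a worst-case factor below the value of $r$ at condition number $2\kappa-1$.

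## I. INTRODUCTION

In networks of sensors and processors, exchanging data often costs more than processing it. A distributed solver is then judged by the number of communication rounds it needs. For smooth, strongly convex costs the error decays geometrically, so the relevant quantity is the factor gained per round.

One line of work identifies the optimal number of rounds up to a constant factor. This was done for consensus in [3], [4], [5], and for several kinds of affine constraints in [6], [7], [8], [9]. The undetermined constant lies in the exponent of the error. For non-quadratic costs and messages of fixed size, the best constant we know of comes from applying the triple momentum method [10] to the dual problem. That method has the optimal rate when the dual is accessed as a first-order black box [11].

A second line of work finds exact rates for particular families of methods. Examples are generalised alternating projections (GAP) [12], gradient tracking [13], and time-invariant methods designed by analytic interpolation [14], [15], [16]. A third shows that the influence of local data on a network optimum decays exponentially with distance [18], [19], [20]. In particular, [19] bounds this decay by the Chebyshev factor of the dual Hessian.

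PDMM [2] solves problems in which neighbouring variables are tied by general affine constraints. Sherson, Heusdens and Kleijn [1] identified it with Peaceman-Rachford splitting on a lifted dual. By linking it to GAP, they obtained a geometric bound that depends only on a condition number $\kappa$ and on the Friedrichs angle $\theta$ between two subspaces. For small $\theta$, their bound reduces the logarithm of the error by about $\theta^2/(2\sqrt\kappa)$ per round. Triple momentum on the dual gives about $\theta/(2\sqrt\kappa)$.

We find the best possible rate in these parameters, for every $\kappa>1$ and $\theta\in(0,\pi/2]$. Only communication rounds are counted, and the worst case is taken over all networks and edge constraints. For small $\theta$ the optimal exponent is asymptotic to $\theta/\sqrt\kappa$. We prove the lower bound by constructing a problem whose solution depends on distant data at exactly the critical rate. We then give an algorithm that attains this rate for all smooth, strongly convex costs.

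Several techniques are borrowed. The lower bounds use the indistinguishability argument of distributed computing [22] and chain-like quadratics in the tradition of [21], [3], [4]. The algorithm follows the interpolation viewpoint of [14], [15], [16], and its analysis is a dissipativity argument in the sense of [17]. To our knowledge, the rate, the extremal problems and the algorithm are new.

Sec. II and III fix notation and definitions. Sec. IV states the main theorem, whose lower and upper bounds are proved in Sec. V and VI. Sec. VII treats fixed networks, consensus and PDMM itself, and Sec. VIII concludes.

## II. NOMENCLATURE

Vectors and matrices are real and finite dimensional, except in Fourier calculations. The norm $\|\cdot\|$ is Euclidean. A network is a finite undirected graph $G(V,E)$, and $\mathcal N(i)$ is the set of neighbours of node $i$. As in [1], the subscript $i|j$ marks a quantity held by node $i$ for the edge $(i,j)$. A vector without a node subscript is the stack of its local parts. The integers modulo $N$ are denoted by $\mathbb Z_N$.

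Throughout, $0<\mu<\beta$ and $\theta\in(0,\pi/2]$ are fixed, and

$$\kappa=\frac\beta\mu,\qquad \eta=\frac{\kappa-1}{\kappa+1},\qquad \tau=\frac2{\mu+\beta},\qquad c=\cos\theta,\qquad s=\sin\theta .$$

## III. BACKGROUND

**Definition III.1.** *Strong convexity and smoothness: A differentiable function $f$ belongs to $\mathcal F_{\mu,\beta}$ if both $f-\frac\mu2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-f$ are convex.*

We use the standard fact [21, Sec. 2.1] that, for such $f$, the map $\mathbf x\mapsto\mathbf x-\tau\nabla f(\mathbf x)$ is $\eta$-Lipschitz.

**Definition III.2.** *Friedrichs angle: Let $\mathbf U_1$ and $\mathbf U_2$ have orthonormal columns. The principal angles between their ranges are the arccosines of the singular values of $\mathbf U_1^T\mathbf U_2$. The Friedrichs angle is the smallest nonzero principal angle, or $\pi/2$ if there is none.*

**Definition III.3.** *Distributed algorithm: Initially, node $i$ knows its own cost $f_i$. It may also know $\mu,\beta,\theta$, the whole graph, all constraints and a shared random seed. In each round, every node sends an arbitrary message to each neighbour. Local computation is unrestricted. After $k$ rounds, node $i$ outputs $\mathbf x_i^{(k)}$.*

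## IV. THE MINIMAX RATE OF NODE BASED DISTRIBUTED OPTIMISATION

### A. The Problem Class

We consider feasible problems of the form

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{i\in V}f_i(\mathbf x_i)\quad\text{s.t.}\quad \mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j=\mathbf b_{ij}\quad\forall (i,j)\in E, \tag{1}$$

with $f_i\in\mathcal F_{\mu,\beta}$. Following [1], define

$$(\mathbf C\mathbf x)_{i|j}=\mathbf A_{i|j}\mathbf x_i,\qquad (\mathbf P\mathbf z)_{i|j}=\mathbf z_{j|i},\qquad \mathbf d_{i|j}=\tfrac12\mathbf b_{ij}.$$

The constraints then read $(\mathbf I+\mathbf P)\mathbf C\mathbf x=2\mathbf d$. Let $\theta_F$ be the Friedrichs angle between $\operatorname{ran}(\mathbf C)$ and $\operatorname{ran}(\mathbf P\mathbf C)$.

We denote by $\mathcal P(\kappa,\theta)$ the class of all such problems, on any network and in any dimensions, with $\mathbf C^T\mathbf C=\mathbf I$ and $\theta_F\ge\theta$.

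**Remark 1.** *The condition $\mathbf C^T\mathbf C=\mathbf I$ is a local normalisation. Factor the $i$-th diagonal block of $\mathbf C$ as $\bar{\mathbf C}_i\mathbf D_i$, where $\bar{\mathbf C}_i$ has orthonormal columns and $\mathbf D_i$ has full row rank. Replace $f_i$ by $\bar f_i(\boldsymbol\xi)=\min\{f_i(\mathbf x)\mid\mathbf D_i\mathbf x=\boldsymbol\xi\}$, whose conjugate is $f_i^*\circ\mathbf D_i^T$. The angle is unchanged. The condition number becomes at most $\beta\sigma_{\max}^2(\mathbf C)/(\mu\sigma_{\min\ne0}^2(\mathbf C))$, which is the $\kappa$ of [1, Sec. VI-D]. The original variable is recovered by the local Lipschitz map $\boldsymbol\xi\mapsto\nabla f_i^*(\mathbf D_i^T\nabla\bar f_i(\boldsymbol\xi))$.*

Introduce the symmetric matrix $\mathbf W=-\mathbf C^T\mathbf P\mathbf C$. By Definition III.2, $\theta_F\ge\theta$ is equivalent to

$$\operatorname{spec}(\mathbf W)\subseteq\{-1\}\cup[-c,c]\cup\{1\}. \tag{2}$$

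Since $\|(\mathbf I+\mathbf P)\mathbf C\mathbf x\|^2=2\langle\mathbf x,(\mathbf I-\mathbf W)\mathbf x\rangle$, the feasible directions of (1) form $\ker(\mathbf I-\mathbf W)$. The unique solution $\mathbf x^*$ therefore satisfies

$$(\mathbf I-\mathbf W)\mathbf x^*=2\mathbf C^T\mathbf d,\qquad \nabla f(\mathbf x^*)\perp\ker(\mathbf I-\mathbf W). \tag{3}$$

We measure the primal-dual size of the solution by $R=\|\mathbf x^*\|+\|\nabla f(\mathbf x^*)\|/\beta$.

### B. Statement of the Main Result

Define

$$\Delta=\sqrt{\kappa^2-s^2},\qquad t=\sqrt{\frac{1-c}{\kappa+\Delta}},\qquad r=r(\kappa,\theta)=\frac{1-t}{1+t}\in(0,1). \tag{4}$$

**Theorem IV.1.** *Let $\kappa>1$ and $\theta\in(0,\pi/2]$.*

*(i) For every $k\ge0$ and every distributed algorithm, there is a quadratic problem in $\mathcal P(\kappa,\theta)$, on a ring with three variables per node, for which*

$$\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|\ \ge\ \frac{r^{k+2}}4\|\mathbf x^*\|\ \ge\ \frac{1-r^2}{32}\,r^{k+2}R\ >\ 0 .$$

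*(ii) For every problem in $\mathcal P(\kappa,\theta)$ and every $k\ge1$, Algorithm 1 of Sec. VI satisfies*

$$\|\mathbf x^{(k)}-\mathbf x^*\|\le\frac{5}{\eta(1-r^2)^2}\,r^kR .$$

Thus the minimax error after $k$ rounds, relative to $R$, equals $r^k$ up to factors depending only on $\kappa$ and $\theta$.

Both proofs use the quantity $\zeta=\frac12(r+r^{-1})>1$.

**Lemma IV.1.** *We have $(\kappa-1)\zeta+c=\Delta$ and*

$$(\kappa-1)\zeta^2+2c\zeta-(\kappa+1)=0. \tag{5}$$

*Consequently,*

$$(\kappa-1)(\zeta^2-1)=2(1-c\zeta)>0,\qquad \eta=\frac{1-c\zeta}{\zeta(\zeta-c)}. \tag{6}$$

*Proof.* Using $\Delta^2-c^2=\kappa^2-1$,

$$\zeta=\frac{1+t^2}{1-t^2}=\frac{\kappa+1+\Delta-c}{\kappa-1+\Delta+c}=\frac{\Delta-c}{\kappa-1}.$$

Squaring $(\kappa-1)\zeta+c=\Delta$ gives (5), which rearranges to the first identity in (6). Adding $2(\zeta^2-1)$ to that identity gives $(\kappa+1)(\zeta^2-1)=2\zeta(\zeta-c)$. Dividing the two yields the formula for $\eta$. $\square$

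## V. A LOWER BOUND FOR ALL DISTRIBUTED ALGORITHMS

We first build constraints with Friedrichs angle exactly $\theta$. We then choose costs for which a linear term at one node affects the solution at distance $n$ by an amount of order $r^n$.

### A. A Ring with a Prescribed Friedrichs Angle

Let $V=\mathbb Z_N$ with $N\ge4$ even, with edges $(n,n+1)$ and variables $\mathbf x_n\in\mathbb R^3$. Define

$$\mathbf F_+=\begin{bmatrix}\frac1{\sqrt2}&0&0\\0&1&0\end{bmatrix},\qquad \mathbf F_-=\begin{bmatrix}\frac1{\sqrt2}&0&0\\0&0&1\end{bmatrix},\qquad \mathbf Q=\begin{bmatrix}c&s\\s&-c\end{bmatrix}.$$

Set $\mathbf A_{n|n+1}=\mathbf F_+$, $\mathbf A_{n+1|n}=-\mathbf Q\mathbf F_-$ and $\mathbf d=\mathbf 0$.

**Lemma V.1.** *These constraints satisfy $\mathbf C^T\mathbf C=\mathbf I$ and $\theta_F=\theta$, and $c$ is an eigenvalue of $\mathbf W$. The feasible points are exactly*

$$\mathbf x_n=\Big(s\phi_n,\ \frac{\phi_{n+1}-c\phi_n}{\sqrt2},\ \frac{\phi_{n-1}-c\phi_n}{\sqrt2}\Big),\qquad\boldsymbol\phi\in\mathbb R^N. \tag{7}$$

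*Proof.* The matrix $\mathbf Q$ is orthogonal and $\mathbf F_+^T\mathbf F_++\mathbf F_-^T\mathbf F_-=\mathbf I$, so $\mathbf C^T\mathbf C=\mathbf I$.

With $\mathbf B=\mathbf F_+^T\mathbf Q\mathbf F_-$, we have $(\mathbf W\mathbf x)_n=\mathbf B\mathbf x_{n+1}+\mathbf B^T\mathbf x_{n-1}$. The discrete Fourier transform splits $\mathbf W$ into the $N$ blocks

$$\begin{bmatrix}c\cos\omega&\frac s{\sqrt2}e^{-\mathrm i\omega}&\frac s{\sqrt2}e^{\mathrm i\omega}\\[2pt] \frac s{\sqrt2}e^{\mathrm i\omega}&0&-ce^{\mathrm i\omega}\\[2pt] \frac s{\sqrt2}e^{-\mathrm i\omega}&-ce^{-\mathrm i\omega}&0\end{bmatrix},\qquad\omega\in\frac{2\pi}N\mathbb Z_N .$$

Each block has trace $c\cos\omega$ and determinant $-c\cos\omega$, and its principal $2\times2$ minors sum to $-1$. Its characteristic polynomial is therefore $(w^2-1)(w-c\cos\omega)$. Hence (2) holds, the eigenvalue $c$ occurs at $\omega=0$, and $\dim\ker(\mathbf I-\mathbf W)=N$.

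Substitution shows that (7) satisfies $\mathbf F_+\mathbf x_n=\mathbf Q\mathbf F_-\mathbf x_{n+1}$. Since $s>0$, these points form a space of dimension $N$, which must be the whole feasible set. $\square$

### B. Decay of the Optimal Solution

For $\boldsymbol\xi\in\mathbb R^3$, consider the two families of costs

$$f_n^\pm(\boldsymbol\xi)=\frac\mu2\|\boldsymbol\xi\|^2+\frac{\beta-\mu}4(\xi_2-\xi_3)^2\mp\mu\,\mathbb 1_{\{n=0\}}\,\xi_1 . \tag{8}$$

The Hessians have eigenvalues $\mu,\mu,\beta$, so both problems lie in $\mathcal P(\kappa,\theta)$. They differ only at node $0$, and their solutions are opposite vectors $\pm\mathbf x^*$.

**Lemma V.2.** *Fix $k\ge0$, and let $\mathbf x^*_{\rm far}$ be the restriction of $\mathbf x^*$ to the nodes at distance greater than $k$ from node $0$. For all sufficiently large $N$,*

$$\|\mathbf x^*_{\rm far}\|\ge\frac{r^{k+2}}4\|\mathbf x^*\|>0,\qquad R\le\frac{8}{1-r^2}\|\mathbf x^*\|.$$

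*Proof.* Substituting (7) into (8) gives the objective $\mu\big(\frac12\boldsymbol\phi^T\boldsymbol\Lambda\boldsymbol\phi\mp s\phi_0\big)$, where $\boldsymbol\Lambda$ is circulant with symbol

$$\Lambda(\omega)=2-2c\cos\omega+(\kappa-1)\sin^2\omega .$$

Put $\zeta'=\zeta+2c/(\kappa-1)\ge\zeta$. By Lemma IV.1, $\Lambda(\omega)=(\kappa-1)(\zeta-\cos\omega)(\zeta'+\cos\omega)$ and $(\kappa-1)(\zeta+\zeta')=2\Delta$. Thus

$$\frac1{\Lambda(\omega)}=\frac1{2\Delta}\Big(\frac1{\zeta-\cos\omega}+\frac1{\zeta'+\cos\omega}\Big).$$

By the Poisson kernel expansion, the Fourier coefficients of $1/\Lambda$ are

$$g_n=g\,r^{|n|}+g'(-r')^{|n|},\qquad g=\frac1{2\Delta\sqrt{\zeta^2-1}}.$$

Here $r=\zeta-\sqrt{\zeta^2-1}$, and $g',r'$ are given by the same formulas with $\zeta'$ in place of $\zeta$. In particular, $0<g'\le g$ and $0<r'\le r$. Therefore $g_n\ge0$ for all $n$, $g_n\ge gr^{|n|}$ for even $n$, and $g_0\le2g$.

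Lemma IV.1 also gives

$$\Delta(\zeta^2-1)=2\zeta-c(\zeta^2+1)\le2\zeta(1-c)\le2\zeta s^2,$$

so that

$$s^2g\ge\frac{\sqrt{\zeta^2-1}}{4\zeta}=\frac{1-r^2}{4(1+r^2)}. \tag{9}$$

The minimiser for $f^+$ is $\phi_n=sG_n$, where $G_n=\sum_{l\in\mathbb Z}g_{n+lN}\ge g_n$. The first entry of $\mathbf x_n^*$ is then $s^2G_n$. Keeping only these entries at even $n$,

$$\liminf_{N\to\infty}\|\mathbf x^*_{\rm far}\|^2\ge\frac{2s^4g^2r^{2k+4}}{1-r^4}.$$

On the other hand, $\|\mathbf x^*\|^2\le\boldsymbol\phi^T\boldsymbol\Lambda\boldsymbol\phi=s^2G_0$, which tends to $s^2g_0\le2s^2g$. Using (9),

$$\liminf_{N\to\infty}\frac{\|\mathbf x^*_{\rm far}\|^2}{\|\mathbf x^*\|^2}\ge\frac{r^{2k+4}}{4(1+r^2)^2}>\frac{r^{2k+4}}{16}.$$

Finally, $\|\mathbf x^*\|\ge s^2G_0\ge s^2g>0$ and $\|\nabla f(\mathbf x^*)\|\le\beta\|\mathbf x^*\|+\mu$. By (9),

$$R\le2\|\mathbf x^*\|+1\le\frac{6+2r^2}{1-r^2}\|\mathbf x^*\|.\qquad\square$$

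### C. Proof of Theorem IV.1(i)

Choose $N$ as in Lemma V.2, and run the algorithm on both problems (8) with the same random seed. By induction on the rounds, a node at distance greater than $k$ from node $0$ has the same state in both runs after $k$ rounds.

These nodes therefore produce the same outputs, while their targets are $\mathbf x^*_{\rm far}$ and $-\mathbf x^*_{\rm far}$. By the triangle inequality, the two errors sum to at least $2\|\mathbf x^*_{\rm far}\|$. One of the two problems thus has expected error at least $\|\mathbf x^*_{\rm far}\|$, and Lemma V.2 completes the proof. $\square$

## VI. AN ALGORITHM ATTAINING THE LOWER BOUND

### A. The Iteration

Define

$$h=\frac{c-r}{r(1-cr)},\qquad\nu=hr^2 .$$

Direct calculation gives

$$1+h=\frac{c(1-r^2)}{r(1-cr)},\quad 1+\nu=\frac{1-r^2}{1-cr},\quad 1-h=\frac{2(1-c\zeta)}{1-cr},\quad 1-\nu=\frac{2r(\zeta-c)}{1-cr}.$$

Together with (6), these show that $-1\le h<1$, that $|\nu|\le r^2$, and that

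$$(1+h)r=(1+\nu)c,\qquad\eta=\frac{2r^2(1-h)}{(1+r^2)(1-\nu)}. \tag{10}$$

Start from $\mathbf u^{(0)}=\mathbf u^{(-1)}=\mathbf 0$ and $\mathbf v^{(0)}=\mathbf v^{(-1)}=\mathbf C^T\mathbf d$. For $k\ge1$, the iterates are defined by

$$\mathbf u^{(k)}=r^4\mathbf u^{(k-2)}+(1-r^4)\mathbf y^{(k)}, \tag{11a}$$

$$\mathbf v^{(k)}=(1+\nu)\big(\mathbf W\mathbf v^{(k-1)}+2\mathbf C^T\mathbf d\big)-\nu\mathbf v^{(k-2)}+\tfrac{1-\nu}2\big(\mathbf u^{(k)}-\mathbf u^{(k-2)}\big), \tag{11b}$$

$$\mathbf x^{(k)}=\frac{\mathbf v^{(k)}-r^2\mathbf v^{(k-2)}}{1-r^2}-\frac{r^2}\eta\big(\mathbf y^{(k)}-\mathbf u^{(k-2)}\big), \tag{11c}$$

together with

$$\mathbf y^{(k)}=\mathbf x^{(k)}-\tau\nabla f(\mathbf x^{(k)}). \tag{12}$$

Equations (11) form a linear filter with input $\mathbf y$ and output $\mathbf x$. By (10), the coefficient of $\mathbf y^{(k)}$ in $\mathbf x^{(k)}$ is the scalar

$$\tfrac12(1-\nu)(1+r^2)-\frac{r^2}\eta=-\frac\nu\eta. \tag{13}$$

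The implicit system (11)–(12) therefore separates across the nodes, as shown in Algorithm 1.

---

**Algorithm 1** Minimax Optimal Distributed Iteration

**Initialise:** $\mathbf u_i^{(0)}=\mathbf u_i^{(-1)}=\mathbf 0$ and $\mathbf v_i^{(0)}=\mathbf v_i^{(-1)}=\frac12\sum_{j\in\mathcal N(i)}\mathbf A_{i|j}^T\mathbf b_{ij}$.

**For** $k=1,2,\dots$, at every node $i$:

1. Send $\mathbf A_{i|j}\mathbf v_i^{(k-1)}$ to each $j\in\mathcal N(i)$.
2. Set $\mathbf a_i=(1+\nu)\sum_{j\in\mathcal N(i)}\mathbf A_{i|j}^T\big(\mathbf b_{ij}-\mathbf A_{j|i}\mathbf v_j^{(k-1)}\big)-\nu\mathbf v_i^{(k-2)}$.
3. Let $\mathbf x_i^{(k)}$ solve $\ \mathbf x_i=\dfrac{\mathbf a_i-r^2\mathbf v_i^{(k-2)}}{1-r^2}-\dfrac\nu\eta\big(\mathbf x_i-\tau\nabla f_i(\mathbf x_i)-\mathbf u_i^{(k-2)}\big)$.
4. Set $\mathbf u_i^{(k)}=r^4\mathbf u_i^{(k-2)}+(1-r^4)\big(\mathbf x_i^{(k)}-\tau\nabla f_i(\mathbf x_i^{(k)})\big)$.
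5. Set $\mathbf v_i^{(k)}=\mathbf a_i+\frac{1-\nu}2\big(\mathbf u_i^{(k)}-\mathbf u_i^{(k-2)}\big)$.

---

The right-hand side of step 3 is a $|\nu|$-contraction in $\mathbf x_i$, so the solution exists and is unique. Equivalently, step 3 minimises the $(1-|\nu|)$-strongly convex function $\frac12(1+\nu/\eta)\|\cdot\|^2-(\nu\tau/\eta)f_i$ plus a linear term. As in PDMM, each directed edge carries one vector of the size of $\mathbf b_{ij}$ per round.

**Remark 2.** *The method can be read as projected gradient descent with the projection replaced by a filter. If $q$ denotes the unit delay, the transfer function of (11) on an eigenvector of $\mathbf W$ with eigenvalue $w$ is*

$$-\frac1\eta\cdot\frac{r^2(1-q^2)}{1-r^4q^2}\cdot\frac{h-(1+\nu)wq+r^2q^2}{1-(1+\nu)wq+\nu q^2}.$$

*At $q=1$ it vanishes for $w\ne1$ and, after cancellation, equals $1$ for $w=1$. On $|q|=1/r$ its modulus is $1/\eta$, which balances the contraction in (12). The proof below does not rely on this interpretation.*

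### B. An Energy Identity

Let $\mathbf y^*=\mathbf x^*-\tau\nabla f(\mathbf x^*)$, and define the errors

$$\tilde{\mathbf x}=\mathbf x-\mathbf x^*,\qquad\tilde{\mathbf v}=\mathbf v-\mathbf x^*,\qquad\tilde{\mathbf y}=\mathbf y-\mathbf y^*,\qquad\tilde{\mathbf u}=\mathbf u-\mathbf y^*.$$

By (3), the errors satisfy (11) with $\mathbf d=\mathbf 0$, and

$$\tilde{\mathbf v}^{(0)}=\tilde{\mathbf v}^{(-1)}=-\tfrac12(\mathbf I+\mathbf W)\mathbf x^*,\qquad\tilde{\mathbf u}^{(0)}=\tilde{\mathbf u}^{(-1)}=-\mathbf y^*. \tag{14}$$

For $k\ge0$, set

$$\begin{aligned}
U_k&=\|\tilde{\mathbf u}^{(k)}\|^2+r^2\|\tilde{\mathbf u}^{(k-1)}\|^2,\\
H_k&=(1+h)\big(\|\tilde{\mathbf v}^{(k)}\|^2+r^2\|\tilde{\mathbf v}^{(k-1)}\|^2\big)-2(1+\nu)\langle\tilde{\mathbf v}^{(k)},\mathbf W\tilde{\mathbf v}^{(k-1)}\rangle,\\
L_k&=\frac{U_k}{\eta^2(1-r^4)}+\frac{H_k}{(1-h)(1-r^2)^2}.
\end{aligned}$$

The next two lemmas hold for the filter (11) with an *arbitrary* input sequence $(\mathbf y^{(k)})$. They do not use (12).

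**Lemma VI.1.** *For all $k\ge1$,*

$$L_k=r^2L_{k-1}+\eta^{-2}\|\tilde{\mathbf y}^{(k)}\|^2-\|\tilde{\mathbf x}^{(k)}\|^2 .$$

*Proof.* Let $\mathbf p=\frac{r^2}\eta(\tilde{\mathbf y}^{(k)}-\tilde{\mathbf u}^{(k-2)})$. Expanding the squared norm of the convex combination (11a) gives

$$U_k-r^2U_{k-1}=\|\tilde{\mathbf u}^{(k)}\|^2-r^4\|\tilde{\mathbf u}^{(k-2)}\|^2=(1-r^4)\big(\|\tilde{\mathbf y}^{(k)}\|^2-\eta^2\|\mathbf p\|^2\big). \tag{15}$$

Put $\sigma=(1-h)(1-r^2)$. By (10) and (11a), equation (11b) becomes

$$\sigma\mathbf p=\tilde{\mathbf v}^{(k)}-(1+\nu)\mathbf W\tilde{\mathbf v}^{(k-1)}+hr^2\tilde{\mathbf v}^{(k-2)}.$$

Combining this with (11c),

$$\begin{aligned}
\sigma(\mathbf p+\tilde{\mathbf x}^{(k)})&=(1-h)\big(\tilde{\mathbf v}^{(k)}-r^2\tilde{\mathbf v}^{(k-2)}\big),\\
\sigma(\mathbf p-\tilde{\mathbf x}^{(k)})&=(1+h)\big(\tilde{\mathbf v}^{(k)}+r^2\tilde{\mathbf v}^{(k-2)}\big)-2(1+\nu)\mathbf W\tilde{\mathbf v}^{(k-1)}.
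\end{aligned}$$

Taking the inner product of these equations and using the symmetry of $\mathbf W$,

$$\sigma^2\big(\|\mathbf p\|^2-\|\tilde{\mathbf x}^{(k)}\|^2\big)=(1-h)(H_k-r^2H_{k-1}). \tag{16}$$

Eliminating $\|\mathbf p\|^2$ between (15) and (16) proves the claim. $\square$

The form $H_k$ is indefinite on the eigenspaces of $\mathbf W$ with eigenvalues $\pm1$. On these spaces, the initialisation provides an invariant that keeps the total energy nonnegative.

**Lemma VI.2.** *For all $k\ge0$, $L_k\ge0$.*

*Proof.* In an orthonormal eigenbasis of $\mathbf W$, the forms $U_k,H_k,L_k$ are sums over coordinates. Fix a coordinate with eigenvalue $w$. Let $u_k,v_k$ be the corresponding entries of $\tilde{\mathbf u}^{(k)},\tilde{\mathbf v}^{(k)}$, and let $U,H,L$ be its contributions to the three forms. By (2) there are two cases.

If $|w|\le c$, then (10) gives $H\ge(1+h)(|v_k|-r|v_{k-1}|)^2\ge0$, so $L\ge0$.

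If $w=\pm1$, define

$$J_k=v_k-w\nu v_{k-1}-\tfrac{1-\nu}2(u_k+wu_{k-1}).$$

Equation (11b) states that $J_k=wJ_{k-1}$. For $w=-1$, (14) gives $J_0=0$ directly. For $w=1$, it shows that $J_0$ is a coordinate of

$$(1-\nu)(\mathbf y^*-\mathbf x^*)=-(1-\nu)\tau\nabla f(\mathbf x^*)$$

along $\ker(\mathbf I-\mathbf W)$, which vanishes by (3). Hence $J_k=0$ for all $k$.

By Cauchy-Schwarz, $(u_k+wu_{k-1})^2\le(1+r^{-2})U$. Using $J_k=0$ and (10),

$$\frac U{\eta^2(1-r^4)}\ge\frac{(v_k-w\nu v_{k-1})^2}{r^2(1-h)^2(1-r^2)}.$$

With $\sigma=(1-h)(1-r^2)$ as before, it follows that

$$\begin{aligned}
r^2\sigma^2L&\ge(1-r^2)(v_k-whr^2v_{k-1})^2\\
&\quad+r^2(1-h)\big[(1+h)(v_k^2+r^2v_{k-1}^2)-2w(1+hr^2)v_kv_{k-1}\big]\\
&=(1-r^2h^2)(v_k-wr^2v_{k-1})^2\ \ge\ 0.\qquad\square
\end{aligned}$$

### C. Proof of Theorem IV.1(ii)

By (12), $\|\tilde{\mathbf y}^{(k)}\|\le\eta\|\tilde{\mathbf x}^{(k)}\|$. Lemma VI.1 then gives $L_k\le r^{2k}L_0$.

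To bound the primal error, fix $k\ge1$ and put $\mathbf o=\tilde{\mathbf x}^{(k)}+\frac\nu\eta\tilde{\mathbf y}^{(k)}$. Note that $\|\mathbf o\|\ge(1-|\nu|)\|\tilde{\mathbf x}^{(k)}\|$.

Keep the first $k-1$ inputs of the filter and replace the $k$-th by $\mathbf y^*+\eta\mathbf g$, where $\mathbf g$ is arbitrary. By (13), the $k$-th output error becomes $\mathbf o-\nu\mathbf g$. Applying both lemmas to this input sequence,

$$0\le r^2L_{k-1}+\|\mathbf g\|^2-\|\mathbf o-\nu\mathbf g\|^2 .$$

The choice $\mathbf g=-\nu\mathbf o/(1-\nu^2)$ gives $\|\mathbf o\|^2\le(1-\nu^2)r^2L_{k-1}$. Therefore

$$\|\tilde{\mathbf x}^{(k)}\|^2\le\frac{1+|\nu|}{1-|\nu|}\,r^{2k}L_0\le\frac{2r^{2k}L_0}{1-r^2}. \tag{17}$$

By (14), $U_0\le4(1+r^2)R^2$ and $H_0\le8R^2$. By (10), $1-h\ge\eta(1-r^2)$. Hence

$$L_0\le\frac{12R^2}{\eta^2(1-r^2)^3}.$$

Substituting this into (17) completes the proof. $\square$

## VII. FIXED NETWORKS AND COMPARISON WITH PDMM

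### A. Span Algorithms on Two Nodes

The ring in Sec. V must grow with $k$, because on a fixed network unlimited messages can convey entire cost functions. Lower bounds for fixed networks are therefore usually stated in a span model [3], [4], [7]. We use a version with unlimited local computation.

**Definition VII.1.** *Span algorithm: For $k=0,1,\dots$, let $\mathcal X_i^k$ and $\mathcal Y_{i|j}^k$ be the smallest linear subspaces such that*

$$\nabla f_i(\mathcal X_i^k)\subseteq\mathcal X_i^k,\quad\mathbf A_{i|j}\mathcal X_i^k\subseteq\mathcal Y_{i|j}^k,\quad\mathbf A_{i|j}^T\mathcal Y_{i|j}^k\subseteq\mathcal X_i^k,\quad\mathbf b_{ij}\in\mathcal Y_{i|j}^k,$$

*and, for $k\ge1$, $\mathcal Y_{i|j}^{k-1}+\mathcal Y_{j|i}^{k-1}\subseteq\mathcal Y_{i|j}^k$. A span algorithm is one with $\mathbf x_i^{(k)}\in\mathcal X_i^k$.*

Proximal steps, conjugate gradients $\nabla f_i^*$ and step 3 of Algorithm 1 are limits of local gradient iterations, so they preserve these subspaces. Algorithm 1 is thus a span algorithm, as are PDMM and its averaged forms started from zero.

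**Corollary VII.1.** *For span algorithms, the bound of Theorem IV.1(i) holds on a network of two nodes, with local dimensions depending on $k$.*

*Proof.* Merge the even nodes of the ring into one node and the odd nodes into another. This only permutes the coordinates of $f$, $\mathbf C$ and $\mathbf P$. Since $\nabla f_n(\mathbf 0)=\mathbf 0$ for $n\ne0$, the coordinate subspaces belonging to ring nodes within distance $k$ of node $0$ satisfy the inclusions of Definition VII.1. Hence $\mathbf x^{(k)}$ vanishes on all other ring nodes, and Lemma V.2 applies. $\square$

### B. Consensus on Hypercubes

Ordinary consensus constraints are almost as hard as general ones. Let $V=\{0,1\}^m$ with $m\ge2$, with the usual hypercube edges. Impose $\mathbf x_i=\mathbf x_j$ by taking $\mathbf A_{i|j}=-\mathbf A_{j|i}=\pm\mathbf I/\sqrt m$ and $\mathbf b_{ij}=\mathbf 0$.

Then $\mathbf C^T\mathbf C=\mathbf I$, and $\mathbf W$ has eigenvalues $1-2l/m$ for $l=0,\dots,m$. In this subsection we take $\theta=\theta_F$, so that $c=1-2/m$. Define

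$$\zeta_m=\eta^{-1/m},\qquad r_m=\zeta_m-\sqrt{\zeta_m^2-1}.$$

**Theorem VII.1.** *Suppose a span algorithm satisfies $\|\mathbf x^{(k)}-\mathbf x^*\|\le K\varrho^kR$ for all $k\ge1$ and all consensus problems on this hypercube with costs in $\mathcal F_{\mu,\beta}$, where $K$ is independent of the costs and the local dimension. Then $\varrho\ge r_m$. Moreover, $r_2=r$ when $m=2$, and in general*

$$1\le\frac{\log r_m}{\log r}\le\kappa\operatorname{artanh}\frac1\kappa\le1+\frac1{3(\kappa^2-1)}. \tag{18}$$

*Proof.* Fix $k$ and let $M=2m+2k+2$. The local variable is a pair $(\boldsymbol\phi,\boldsymbol\psi)$ of vectors indexed by $\mathbb Z_M$. With $|i|$ the Hamming weight of node $i$, set

$$f_i=\frac\mu2\big(\|\boldsymbol\phi\|^2+\|\boldsymbol\psi\|^2\big)+\frac{\beta-\mu}4\sum_{n}\big(\phi_n-\psi_{n+2|i|-m}\big)^2-\frac{\mu+\beta}2(\phi_0+\psi_0).$$

The Hessian eigenvalues are $\mu$ and $\beta$.

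Let $\mathbf T$ be the transition matrix of $m$ steps of simple random walk on $\mathbb Z_M$. Averaging over the nodes gives the optimality conditions

$$\boldsymbol\phi-\eta\mathbf T\boldsymbol\psi=\boldsymbol\psi-\eta\mathbf T\boldsymbol\phi=\mathbf e_0.$$

Thus $\boldsymbol\phi^*=\boldsymbol\psi^*=\sum_{l\ge0}\eta^l\mathbf T^l\mathbf e_0$. This vector has norm at most $1/(1-\eta)$, so $R$ is bounded independently of $k$. If $(S_l)$ denotes simple random walk on $\mathbb Z$ started at $0$, then

$$\phi_n^*\ge\pi_n:=\sum_{l\ge0}\eta^l\Pr(S_{ml}=n).$$

At node $i$, assign the level $n+|i|$ to $\phi_n$ and the level $n+m-|i|$ to $\psi_n$, modulo $M$. Each $f_i$ couples only coordinates of equal level, and its linear term involves only levels in $[0,m]$. The level of a coordinate changes by one across an edge.

By induction, $\mathcal X_i^k$ is supported on the levels in $[-k,m+k]$. The coordinate $\phi_{m+k+1}$ is therefore zero in every output, and the error is at least $\pi_{m+k+1}$. The assumed bound gives $\pi_n=O(\varrho^n)$ as $n\to\infty$. However,

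$$\sum_{n\in\mathbb Z}\pi_nr_m^{-n}=\sum_{l\ge0}\eta^l\zeta_m^{ml}=\infty,$$

and the terms with $n\le0$ sum to at most $1/(1-\eta)$. Hence $\varrho\ge r_m$.

Applying this conclusion to Algorithm 1 gives $r\ge r_m$, which is the first inequality of (18). Next,

$$\log\zeta=2\operatorname{artanh}(t^2)\ge\frac{1-c}\kappa=\frac2{m\kappa},\qquad\log\zeta_m=\frac2m\operatorname{artanh}\frac1\kappa.$$

We have $\zeta=\cosh(\log r)$ and $\zeta_m=\cosh(\log r_m)$. Since $(\log\cosh a)/a$ increases for $a>0$, it follows that $\log r_m/\log r\le\log\zeta_m/\log\zeta$. This gives the second inequality, and the third follows from the power series of $\operatorname{artanh}$. For $m=2$ we have $c=0$, and (5) gives $\zeta=\zeta_2$. $\square$

For $\kappa\ge10$, the exponent of Algorithm 1 is thus within $0.34\%$ of the optimum among span algorithms, on every hypercube with $m\ge2$.

### C. The Limits of Step Size Selection for PDMM

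The authors of [1] suggest that their step size rule could be refined. We now show that no constant step size reaches the minimax rate. Unaveraged PDMM with step size $\rho$ is the iteration

$$\begin{aligned}
\mathbf x^{(k+1)}&=\arg\min_{\mathbf x}\Big(f(\mathbf x)-\langle\mathbf C^T\mathbf z^{(k)},\mathbf x\rangle+\frac\rho2\|\mathbf C\mathbf x-\mathbf d\|^2\Big),\\
\mathbf z^{(k+1)}&=\mathbf P\big(\mathbf z^{(k)}-2\rho(\mathbf C\mathbf x^{(k+1)}-\mathbf d)\big).
\end{aligned}$$

**Proposition VII.1.** *For every $\rho>0$, there are a problem in $\mathcal P(\kappa,\theta)$ and an initial vector $\mathbf z^{(0)}$ for which unaveraged PDMM satisfies*

$$\limsup_{k\to\infty}\|\mathbf x^{(k)}-\mathbf x^*\|^{1/k}\ge r(2\kappa-1,\theta)>r(\kappa,\theta).$$

*Proof.* Use the constraints of Sec. V-A and $f=\frac\lambda2\|\cdot\|^2$ with $\lambda\in\{\mu,\beta\}$, so that $\mathbf x^*=\mathbf 0$. Then

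$$(\rho+\lambda)\mathbf x^{(k+1)}=\mathbf C^T\mathbf z^{(k)},\qquad\mathbf z^{(k+2)}=\mathbf z^{(k)}-2\rho\big(\mathbf C\mathbf x^{(k+1)}+\mathbf P\mathbf C\mathbf x^{(k+2)}\big).$$

Along an eigenvector $\mathbf e$ of $\mathbf W$ with eigenvalue $c$, the primal iterates therefore obey the recurrence with characteristic polynomial

$$\chi_\lambda(\xi)=(\rho+\lambda)\xi^2-2\rho c\,\xi+(\rho-\lambda).$$

For $\mathbf z^{(0)}=a\mathbf C\mathbf e+a'\mathbf P\mathbf C\mathbf e$, we have $\mathbf C^T\mathbf z^{(0)}=(a-ca')\mathbf e$ and $\mathbf C^T\mathbf P\mathbf z^{(0)}=(a'-ca)\mathbf e$. Since $c<1$, the two initial values of the recurrence can be chosen freely. Some choice thus attains the factor $\varrho$, the largest modulus of a root of $\chi_\mu\chi_\beta$.

As $\mu\ne\beta$, we have $\varrho>0$, and we may assume $\varrho<1$. The product of the roots of $\chi_\mu$ is at most $\varrho^2$, and $\chi_\beta(\varrho)\ge0$. These two facts give

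$$\frac\rho\mu\le\frac{1+\varrho^2}{1-\varrho^2},\qquad\frac\beta\rho\le\frac{1-2c\varrho+\varrho^2}{1-\varrho^2}.$$

Multiplying them and writing $Z=\frac12(\varrho+\varrho^{-1})$ yields $\kappa(Z^2-1)\le Z(Z-c)$. Equivalently,

$$(2\kappa-2)Z^2+2cZ-2\kappa\le0.$$

Comparison with (5) at condition number $2\kappa-1$ gives $\varrho\ge r(2\kappa-1,\theta)$. By (4), $r$ is strictly increasing in $\kappa$. $\square$

### D. Comparison of Rates

By (2), the nonzero eigenvalues of $\mathbf I-\mathbf W$ lie in $[1-c,2]$. On the range of the constraint matrix, the dual of (1) therefore has condition number at most $\kappa_d=2\kappa/(1-c)$. Triple momentum [10] then guarantees the factor $1-\kappa_d^{-1/2}$.

The table compares the exponents, that is, the negative logarithms of the factors for $\|\mathbf x^{(k)}-\mathbf x^*\|$. The last column evaluates the formulas at $\kappa=100$ and $\theta=0.1$.

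| Result | Exponent as $\theta\to0$ | Rounds per factor $e$ |
|---|---|---|
| PDMM bound stated in [1, Sec. VI] | $\theta^2/(2\sqrt\kappa)$ | about 2000 |
| Triple momentum guarantee on the dual | $\theta/(2\sqrt\kappa)$ | about 200 |
| Unaveraged PDMM, any constant $\rho$ | at most $\theta/\sqrt{2\kappa-1}$ | at least 141 |
| Algorithm 1 and the lower bound | $\theta/\sqrt\kappa$ | about 100 |

**Remark 3.** *Since $t>\kappa_d^{-1/2}$, the factor $r$ is smaller even than the Chebyshev factor $(\sqrt{\kappa_d}-1)/(\sqrt{\kappa_d}+1)$ for quadratic duals. As $\kappa\to1$, $r^2$ tends to $(1-\sin\theta)/(1+\sin\theta)$, the optimal GAP rate of Fält and Giselsson [12].*

## VIII. CONCLUSIONS

We have determined the minimax convergence factor per communication round for smooth, strongly convex problems with affine edge constraints, as a function of the condition number and the Friedrichs angle. A quadratic problem on a ring shows that no distributed algorithm can improve on this factor, and an algorithm with the message size of PDMM attains it. Non-quadratic costs are thus no harder than quadratic ones in this measure, in contrast to the black-box gradient setting [11].

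The algorithm assumes exact local minimisation and a known lower bound on the angle. For pure consensus, our bounds for span algorithms on hypercubes coincide when $m=2$ and otherwise differ by at most the factor in (18). We have not closed that remaining gap.
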